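# Large-Sample Global Convergence of the Functional EM Algorithm for Smooth Positive Mixing Densities on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional EM (FEM) algorithm of Liu, Levine and Zhu estimates a mixing density by ascending a likelihood that penalizes the roughness of the log-density. The objective is not concave, and the existing theory does not say whether the algorithm reaches its maximum. We prove that it does in large samples. The true log-density is assumed to have two square-integrable derivatives on a known compact interval. The component density must satisfy one of two conditions, which cover normal and double exponential errors, and Poisson and gamma mixtures with means bounded away from zero. With high probability, for all small smoothing parameters above an explicit threshold, the global maximizer is unique and FEM converges to it geometrically from every start in a fixed Sobolev ball of log-densities, including the uniform density. For these four families and suitable smoothing parameters, the computed estimate attains the minimax $L^2$ rate. We also give a model that satisfies the assumptions and has an inconsistent local maximum, so the result is not explained by an absence of traps.

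**Key words:** Mixture model; Mixing density; Penalized likelihood; Functional EM algorithm; Global convergence; Local maxima.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be a random sample from the mixture density

$$h(y|g)=\int_0^1 f(y|x)g(x)\,dx, \tag{1.1}$$

where the component density $f$ is known and the mixing density $g$ is not. Liu, Levine and Zhu (2007) write $g=e^\eta$ and maximize

$$l_p(\eta)=\frac1n\sum_{i=1}^n\log h(Y_i|e^\eta)-\lambda J(\eta),\qquad J(\eta)=\int_0^1(\eta'')^2, \tag{1.2}$$

subject to $\int e^\eta=1$. The maximizer is the nonparametric maximum penalized likelihood estimate (NPMPLE). To compute it they introduced the functional EM (FEM) algorithm, whose M-step solves a fourth-order boundary value problem. They proved that no iteration decreases $l_p$, but cautioned that the algorithm might end at a local maximum. Their simulations suggested that this is seldom a problem. This article explains that observation by proving global convergence.

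### 1.1 Existing convergence results

The relevant literature falls into three groups: results on EM algorithms, on penalized estimates, and on nonconvex inverse problems.

General EM theory shows only that limit points are stationary (Wu, 1983). Balakrishnan et al. (2017) obtained statistical guarantees for starting values near the truth. Global results exist for special finite mixtures, such as two normal components (Xu et al., 2016; Daskalakis et al., 2017), whereas three components already allow bad local maxima (Jin et al., 2016). The unpenalized nonparametric EM iteration was studied by Csiszár and Tusnády (1984), Vardi et al. (1985) and Resmerita et al. (2007), and a smoothed version by Eggermont and LaRiccia (1995). Their objectives are concave in $g$. The penalty in (1.2) destroys this property.

The second group concerns estimates defined by an optimization problem. Koo and Chung (1998) obtained rates for log-density sieves, and Efron (2016) used a penalized log-spline model in empirical Bayes inference. Madrid-Padilla et al. (2018) proved consistency for a sieve version of (1.2). Cai et al. (2021) penalized $g''$, which gives a convex problem. Di Marzio et al. (2026) derived rates for mixture sieves, assuming that the likelihood is maximized exactly or nearly so. These papers do not show that an ascent algorithm solves a nonconcave problem such as (1.2).

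For a nonlinear inverse regression problem, Nickl and Wang (2024) computed a penalized estimate in polynomial time by combining local convexity with a specially constructed initial value. Bandeira et al. (2023) showed that local sampling algorithms can fail without such a warm start. We know of no earlier global convergence theorem for (1.2) from a start that ignores the data.

### 1.2 Main results and ideas

Theorem 1 is the main result. Under the assumptions of Section 2, in large samples and for a wide range of small $\lambda$, the NPMPLE is unique and FEM converges to it geometrically. The starting density need not be close to the truth. Theorem 2 deduces minimax rates for the computed estimate. Theorem 3 shows that inconsistent local maxima can be present under the same assumptions.

The proof must therefore follow the path of the algorithm. Its central step shows that the iterates lose smoothness more slowly than they gain accuracy, which keeps them bounded away from zero and infinity. Three known ideas are used. The first is the Kullback–Leibler monotonicity of EM (Csiszár and Tusnády, 1984). The second is the dual-variable analysis of entropic Landweber and dual gradient methods (Burger et al., 2020; Jin, 2022), of which Lemma 2 is a perturbed version. The third is Bernstein's dyadic argument for inverse theorems in approximation theory (DeVore and Lorentz, 1993).

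### 1.3 Organization of the paper

Section 2 gives the algorithm and the assumptions. Section 3 states the convergence theorem, Section 4 the rates, and Section 5 the example with a local maximum. Section 6 contains closing remarks. All proofs are in the appendix.

## 2 The FEM Algorithm and the Assumptions

Any compact support can be mapped affinely onto $[0,1]$, which only rescales $\lambda$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, $H^r$ for the Sobolev space of order $r$ on $[0,1]$, and $\mathcal H=H^2$. Let $\mathcal F(R)$ be the set of densities with $\|\log g\|_{\mathcal H}\le R$, where $R>0$ is arbitrary but fixed.

**Algorithm 1 (FEM).** Choose $\lambda>0$ and a density $g_0=e^{\eta_0}$. For $k=0,1,\dots$:

(a) Compute $\psi_k(x)=n^{-1}\sum_i f(Y_i|x)g_k(x)/h(Y_i|g_k)$.

(b) Let $\eta_{k+1}$ maximize $\int\psi_k\eta-\int e^\eta-\lambda J(\eta)$ over $\mathcal H$, and put $g_{k+1}=e^{\eta_{k+1}}$.

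When $\psi_k$ is continuous and positive, the negative of the functional in (b) is strictly convex and coercive. The maximizer therefore exists and is unique; see also Theorem 2 of Liu et al. (2007). It is characterized by

$$\int(\psi_k-g_{k+1})v=2\lambda\int\eta_{k+1}''v''\qquad\text{for all }v\in\mathcal H. \tag{2.1}$$

Taking $v=1$ shows that $g_{k+1}$ is a density.

Throughout, $f(\cdot|x)$ is a strictly positive density with respect to a measure $\nu$. Let $P_1$ be the law of $Y$ when $g\equiv1$, and put $K^*w(x)=\int w(y)f(y|x)\,d\nu(y)$. We assume (A0) and one of (A1) and (A2).

**(A0)** The true mixing density $g_*=e^{\eta_*}$ belongs to $\mathcal F(R)$. We write $h_*=h(\cdot|g_*)$.

**(A1)** *Ordinary smooth case.* The function $\log f(y|\cdot)$ is Lipschitz, uniformly in $y$. For some $\beta\ge2$, $K^*$ maps $L^2(P_1)$ onto $H^\beta$.

**(A2)** *Analytic case.* The function $\log f(y|\cdot)$ extends holomorphically to a fixed complex neighborhood of $[0,1]$. Its derivative there is bounded by $L(y)$, where $\int e^{cL}dP_1<\infty$ for some $c>0$. For every $j\ge1$, $x^j=K^*w_j$ for some $w_j$ with $\int w_j^2\,dP_1\le(j+2)^{Cj}$.

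The last requirement says that powers of $x$ have unbiased estimates whose variances do not grow too fast.

**Proposition 1.**

*(a) Let $f(y|x)=\phi(y-x)$, where $\log\phi$ is Lipschitz and the Fourier transform satisfies $|\hat\phi(\omega)|\asymp(1+|\omega|)^{-\beta}$ with $\beta\ge2$. Suppose that, outside a compact set, $\phi$ has $\lceil\beta\rceil$ continuous derivatives, all bounded by $C\phi$. Then (A1) holds. This includes double exponential errors, with $\beta=2$.*

*(b) Let $f(y|x)=\phi(y-x)$, where $\phi$ has an exponential moment and $\log\phi$ extends holomorphically to a strip about the real axis with derivative $O(1+|z|)$. Then (A2) holds. This includes normal and logistic errors.*

*(c) (A2) holds for the Poisson family and for the gamma family with known shape, when the mean is a nonconstant affine function of $x$ that is positive on $[0,1]$.*

All twelve deconvolution models simulated by Liu et al. (2007) thus satisfy the assumptions for some $R$.

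## 3 Global Convergence of the FEM Algorithm

### 3.1 The main theorem

Define a threshold $\lambda_n$ and a time scale $t_\lambda$ by

$$\begin{aligned}\lambda_n&=n^{-(2\beta+4)/(2\beta+5)}, & t_\lambda&=\lambda^{-\beta/(\beta+2)} &&\text{under (A1)},\\ \lambda_n&=n^{-1}\log^2n, & t_\lambda&=\lambda^{-1} &&\text{under (A2)}.\end{aligned} \tag{3.1}$$

**Theorem 1.** *Assume (A0) and either (A1) or (A2). For every $\epsilon>0$ there are positive constants $C$, $\bar\lambda$ and $n_0$, depending only on $f$, $R$ and $\epsilon$, with the following property. If $n\ge n_0$, then with probability at least $1-\epsilon$ both statements below hold simultaneously for all $\lambda\in[\lambda_n,\bar\lambda]$.*

*(a) The functional $l_p$ has exactly one global maximizer $\hat\eta_\lambda$ in $\{\eta\in\mathcal H:\int e^\eta=1\}$. With $\hat g_\lambda=e^{\hat\eta_\lambda}$,*

$$\|\hat\eta_\lambda\|_{\mathcal H}\le C,\qquad\int\frac{\{h(\cdot|\hat g_\lambda)-h_*\}^2}{h_*}\,d\nu\le C\lambda .$$

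*(b) For every start $g_0\in\mathcal F(R)$, the iterates of Algorithm 1 satisfy*

$$\|g_k-\hat g_\lambda\|_{\mathcal H}\le\exp\Big(-\frac{k}{Ct_\lambda}\Big)\qquad\text{for all }k\ge Ct_\lambda\log(1/\lambda). \tag{3.2}$$

In particular, if $\lambda\to0$ and $\lambda\ge\lambda_n$, then FEM started from the uniform density converges to the NPMPLE with probability tending to one. The algorithm does not use $R$. Because the theorem is simultaneous in $\lambda$, it also covers any data-driven choice from the stated range.

### 3.2 The three stages of the algorithm

In the first stage the penalty is weak and FEM behaves like unpenalized EM. The $L^2$ error of $\eta_k$ decreases, but its $\mathcal H$-norm may grow. We bound the two together and interpolate to control $\|\eta_k\|_\infty$.

In the second stage $\eta_k$ is uniformly close to $\eta_*$. The M-step then removes the accumulated roughness, and the iterates enter a bounded subset of $\mathcal H$.

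In the third stage the change of variable from $\eta$ to $g$ makes $l_p$ strongly concave on a set containing all remaining iterates and every global maximizer. This gives uniqueness and geometric convergence.

## 4 Rates and the Choice of $\lambda$

Under (A1), take $\lambda=\lambda_n$ and put $\varepsilon_n=n^{-2/(2\beta+5)}$. Under (A2), fix $\gamma\in(0,1)$, take any $\lambda\in[\lambda_n,n^{-\gamma}]$, and put $\varepsilon_n=(\log\log n/\log n)^2$. For the gamma family, put $\varepsilon_n=(\log n)^{-2}$ instead.

**Theorem 2.** *Under the assumptions of Theorem 1 and with these choices, $\|\hat g_\lambda-g_*\|$ and $\|g_k-g_*\|$ are $O_P(\varepsilon_n)$, uniformly in $g_*,g_0\in\mathcal F(R)$ and $k\ge t_\lambda\log^2n$. Under (A1), and for the normal, Poisson and gamma families of Proposition 1, the rate is minimax: for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{g_*\in\mathcal F(R)}\Pr\{\|\tilde g-g_*\|\ge c\varepsilon_n\}>0,$$

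*where the infimum is over all estimates.*

Rates of these forms are known for other estimates; see Fan (1991), Hengartner (1997) and Roueff and Rydén (2005). Theorem 2 shows that FEM attains them after an explicit number of steps. For double exponential errors, $n^{4/9}\log^2n$ iterations give the optimal error $n^{-2/9}$, and further iterations do not spoil it.

## 5 Inconsistent Local Maxima

**Theorem 3.** *Let $g_*\equiv1$ and $f(y|x)=\phi(y-x)$, where*

$$\phi(z)\propto\frac{2+\cos(5\pi z/2)}{\cosh(az)}$$

*and $a>0$ is a sufficiently small constant. Then (A0) and (A2) hold. If $n\to\infty$ and $\lambda\to0$, then with probability tending to one $l_p$ has a local maximizer in $\mathcal H$ whose mixing distribution converges weakly, in probability, to the distribution with mass $1/2$ at each of $0$ and $1$. This local maximizer is a fixed point of Algorithm 1.*

The traps that concerned Liu et al. (2007) therefore exist, and they persist in large samples. Some restriction on the start in Theorem 1 is necessary. Theorem 1 shows that, when $\lambda\ge\lambda_n$, starts of bounded roughness avoid them.

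## 6 Concluding Remarks

Under the assumptions above, FEM computes the estimate it was designed to compute. The results concern exact M-steps and large samples, and no useful numerical values of the constants are claimed. They do not cover mixing densities that vanish, gamma mixtures whose means approach zero, or operators that smooth by fewer than two derivatives, such as the one in Wicksell's problem. We also do not address adaptation to smoothness greater than two.

## Appendix

### Notation

Constants $c,C>0$ may change from line to line. They depend only on $f$ and $R$ and, from Lemma 4 on, also on $\epsilon$. Until the end of the proof of Theorem 1, $o(1)$ tends to zero as $\lambda\to0$, uniformly in everything else.

Let $P$ be the law of $Y$, let $P_n$ be the empirical measure, and put $\|w\|_P=(Pw^2)^{1/2}$. By (A0), $cP_1\le P\le CP_1$. Define

$$\kappa_y=f(y|\cdot)/h_*(y),\qquad Ku(y)=\langle\kappa_y,u\rangle .$$

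Then $Kg_*=1$, $|Ku|\le C\|u\|_\infty$, and $K:L^2\to L^2(P)$ is bounded with adjoint $K^*$. Under (A1), let $L$ be the Lipschitz constant. In both cases take $L\ge1$. Since $\int\kappa_y\le C$ and $\log\kappa_y$ is $L$-Lipschitz,

$$\kappa_y\le CL(y),\qquad|\kappa_y'|\le CL(y)^2. \tag{a-1}$$

To a density $g=e^\eta$ attach the quantities

$$\delta=\eta-\eta_*,\qquad\Delta=g-g_*,\qquad V=-\int g_*\delta,\qquad E=-P_n\log Kg+\lambda J(\eta),$$

$$q=\frac{(K\Delta)^2}{Kg},\qquad\chi^2=Pq,\qquad r=\frac1{Kg}-1=-K\Delta+q,$$

$$D=P\frac{\kappa_Y}{Kg(Y)}=1+K^*r,\qquad\xi_g=(P_n-P)\frac{\kappa_Y}{Kg(Y)}.$$

A subscript $k$ refers to $g_k$. Thus $E=-l_p+\text{const}$ and $\psi_k=g_k(D_k+\xi_k)$. When $c\le g\le C$, we have $V\asymp\|\delta\|^2\asymp\|\Delta\|^2$ and $\chi^2\asymp\|K\Delta\|_P^2\asymp\|r\|_P^2\asymp-P\log Kg$.

The inequality $e^z-1-z\ge cz^2/(1+|z|)$ and Jensen's inequality give, for every $g$,

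$$\|\delta\|^2\le CV(1+\|\delta\|_\infty),\qquad\int|\delta|\le C(1+V),\qquad\int g_*\log D\ge-P\log Kg. \tag{a-2}$$

For FEM, Jensen's inequality also gives $P_n\log(Kg_{k+1}/Kg_k)\ge\int\psi_k(\eta_{k+1}-\eta_k)$. Together with (2.1), this yields

$$E_k-E_{k+1}\ge\int g_{k+1}\log\frac{g_{k+1}}{g_k}+\lambda J(\eta_{k+1}-\eta_k). \tag{a-3}$$

Fix $s=11/20$. Sobolev embedding and interpolation give

$$\|u\|_\infty\le C\|u\|_{H^s}\le C\|u\|^{1-s/2}\|u\|_{\mathcal H}^{s/2}. \tag{a-4}$$

Let $\Phi$ be smooth on a fixed compact interval containing $0$ and the range of $u$, with $\Phi(0)=0$. The Gagliardo–Nirenberg inequality $\|(u')^2\|\le C\|u\|_\infty\|u\|_{\mathcal H}$ gives

$$\|\Phi(u)\|_{\mathcal H}\le C\|u\|_{\mathcal H},\qquad\|\Phi(u)-\Phi'(0)u\|_{\mathcal H}\le C\|u\|_\infty\|u\|_{\mathcal H}. \tag{a-5}$$

For $t\ge1$, define three scales and an auxiliary norm as follows.

| | $\alpha(t)$ | $N(t)$ | $\bar N(t)$ | $\Vert\cdot\Vert_\flat$ is the norm of |
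|---|---|---|---|---|
| (A1) | $t^{-1/(2\beta)}$ | $t^{1/\beta}$ | $t^{1/\beta}$ | $L^2(P)$ |
| (A2) | $\log^{-7/5}(3t)$ | $\log^4(3t)$ | $\log^5(3t)$ | $L^{3/2}(P)$ |

In both cases $ct^{-1/4}\le\alpha\le1\le\alpha\bar N$, and $N(\theta t)\le C\sqrt\theta N(t)$ for $\theta\ge1$. Moreover,

$$\sum_{i\ge0:\,2^i\le t}N(2^i)\alpha(2^i)\le C\bar N(t)\alpha(t),\qquad\lim_{t\to\infty}\alpha(t)\bar N(t)^{s/2}=0. \tag{a-6}$$

Finally, put

$$[v]_t=\inf_w\{\|v-K^*w\|_\infty+t^{-1/2}\|w\|_P\},\qquad\|u\|_\lambda^2=\|Ku\|_P^2+\lambda\|u\|_{\mathcal H}^2 .$$

### Proof of Proposition 1

*Proof.* (a) Split $w\in L^2(P_1)$ into its parts inside and outside a large interval. The first part lies in $L^2(\mathbb R)$, so $K^*$ maps it into $H^\beta$. The second is mapped into $C^{\lceil\beta\rceil}[0,1]$, by differentiation under the integral and the bound $\phi(y-x)\le Ch(y|1)$. Conversely, extend $v\in H^\beta$ to $H^\beta(\mathbb R)$. Division of Fourier transforms gives a preimage in $L^2(\mathbb R)\subset L^2(P_1)$.

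(b) Take $L=C(1+|y|)$. Let $m$ be the moment generating function of $\phi$, and let $w_j(y)$ be the $j$th derivative of $e^{\theta y}/m(\theta)$ at $\theta=0$. Then $K^*w_j=x^j$. Cauchy's estimate on a small circle gives $|w_j|\le j!\,C^je^{c|y|}$, with $c$ small enough for square integrability.

(c) Again take $L=C(1+y)$. It suffices to estimate the powers of the mean $\mu$, since $x^j$ is a combination of $1,\mu,\dots,\mu^j$ with coefficients at most $C^j$. For the Poisson family use $y(y-1)\cdots(y-j+1)$, whose second moment is at most $(Cj)^{2j}$. For the gamma family with shape $b$ use $(by)^j\Gamma(b)/\Gamma(b+j)$, whose second moment is $\mu^{2j}\Gamma(b)\Gamma(b+2j)/\Gamma(b+j)^2\le C^j$. □

### Lemmas for Theorem 1

The first three lemmas do not involve the data.

**Lemma 1.** *For $t\ge1$, integers $j\ge1$ and $\lambda\le1$:*

*(i) $[v]_t\le C\alpha(t)\|v\|_{\mathcal H}$ and $[K^*w]_t\le C\alpha(t)P|w|+Ct^{-2}\|w\|_P$.*

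*(ii) $\|K^*w\|_{\mathcal H}\le C\|w\|_\flat$ and $\|K^*w\|_{\mathcal H}\le CN(t)(\|K^*w\|+t^{-1/2}\|w\|_\flat)$.*

*(iii) $\|u\|\le Cj^{-2}\|u\|_{\mathcal H}+\Gamma_j\|Ku\|_P$, where $\Gamma_j=Cj^\beta$ under (A1), $\Gamma_j=(j+2)^{Cj}$ under (A2), and $\Gamma_j=C^j$ for the gamma family. Also $\|u\|^2\le Ct_\lambda\|u\|_\lambda^2$.*

*Proof.* Assume (A1). By the closed graph and open mapping theorems, $\|K^*w\|_{H^\beta}\le C\|w\|_P$, and every $v\in H^\beta$ has a preimage of norm at most $C\|v\|_{H^\beta}$. Interpolation between $L^2$ and $H^\beta$ gives (ii).

Let $v_j$ be obtained by extending $v$ and convolving with a smooth symmetric kernel of width $1/j$. If $\|v\|_\infty+\|v'\|_\infty\le1$, then $\|v-v_j\|_\infty\le C/j$ and $\|v_j\|_{H^\beta}\le Cj^{\beta-1}$. Taking $j\asymp t^{1/(2\beta)}$ gives $[v]_t\le C\alpha(t)$. This proves (i), because the Lipschitz norms of $v$ and $K^*w$ are at most $C\|v\|_{\mathcal H}$ and $CP|w|$.

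Similarly, $\|u-u_j\|\le Cj^{-2}\|u\|_{\mathcal H}$ and $\|u_j\|_{H^\beta}\le Cj^{\beta-2}\|u\|_{\mathcal H}$. Hence

$$\|u\|^2=\langle u,u-u_j\rangle+\langle u,u_j\rangle\le Cj^{-2}\|u\|_{\mathcal H}(\|u\|+j^\beta\|Ku\|_P).$$

This gives the first part of (iii). For the second, take $j\asymp\lambda^{-1/(2\beta+4)}$.

Now assume (A2). A polynomial $p$ of degree at most $j$ has coefficients bounded by $C^j\|p\|$, so $p=K^*w$ with $\|w\|_P\le\Gamma_j\|p\|$. Let $p$ be the $L^2$ projection of $u$ on these polynomials. Then $\|p\|^2=\langle u,p\rangle\le\Gamma_j\|p\|\|Ku\|_P$, and Jackson's theorem gives $\|u-p\|\le Cj^{-2}\|u\|_{\mathcal H}$. This proves (iii), whose second part is trivial here.

Let $\mathcal E_\varrho=\{(1+\cos z)/2:|\operatorname{Im}z|\le\varrho\}$. A holomorphic function bounded by one on $\mathcal E_\varrho$ has $j$th Chebyshev coefficient at most $2e^{-\varrho j}$. For small $\varrho$, points of $\mathcal E_\varrho$ have real part within $C\varrho^2$ of $[0,1]$ and imaginary part at most $C\varrho$ in size. The function $\log\kappa_y$ is real on $[0,1]$, and its first two derivatives are bounded by $CL$ nearby. Taylor's formula therefore gives

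$$|\kappa_y|\le CLe^{CL\varrho^2}\quad\text{on }\mathcal E_\varrho. \tag{a-7}$$

For a small fixed $\varrho$, Hölder's inequality yields $|K^*w|\le C\|w\|_\flat$ on $\mathcal E_\varrho$, and hence the first part of (ii). Truncation of the Chebyshev series at degree $j\asymp\log(3t)$ leaves a remainder of $\mathcal H$-norm at most $Ct^{-1/2}\|w\|_\flat$. Markov's inequality in $L^2$, $\|p\|_{\mathcal H}\le Cj^4\|p\|$, completes (ii).

In (i) we may assume that $t$ is large. Choose $j\asymp\log t/\log\log t$ with $\Gamma_j\le t^{1/4}$. Since $v'$ is $1/2$-Hölder, Jackson's theorem gives $[v]_t\le C(j^{-3/2}+t^{-1/4})\|v\|_{\mathcal H}$, which suffices.

Next put $w_1=w1\{L\le A\log t\}$. For a large constant $A$, (a-1) gives $\|K^*(w-w_1)\|_\infty\le Ct^{-2}\|w\|_P$. With $\varrho=(\log t)^{-1/2}$, (a-7) gives $|K^*w_1|\le C(\log t)P|w|$ on $\mathcal E_\varrho$. Truncation at degree $j$ yields

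$$[K^*w_1]_t\le C(\log t)^{3/2}(e^{-\varrho j}+t^{-1/4})P|w|\le C\alpha(t)P|w|.\qquad\square$$

**Lemma 2.** *Let $g_0,\dots,g_m$ be positive continuous densities such that, for some $\rho>0$,*

$$\delta_{k+1}=\delta_k-K^*K\Delta_k+v_k+p_k,\qquad[\delta_0]_m+\sum_{k<m}([v_k]_m+\|p_k\|)\le\rho .$$

*Suppose that all $p_k$ vanish or that all $g_k\le C$. Then*

$$\sum_{k<m}V_k\le Cm\rho^2+C\sum_{k<m}\|K\Delta_k\|_P^2.$$

*Proof.* Put $v_{-1}=\delta_0$. For $-1\le k<m$, write $v_k=K^*w_k+e_k$ with $\sum_k(\|e_k\|_\infty+m^{-1/2}\|w_k\|_P)\le2\rho$. Define $z_0=w_{-1}$ and $z_{k+1}=z_k-K\Delta_k+w_k$. Then $\delta_k-K^*z_k$ is the sum of the $e_j$ and $p_j$ with $j<k$.

The number $S_k=\langle\delta_k,\Delta_k\rangle$ is the symmetrized Kullback–Leibler divergence. Hence $S_k\ge V_k$, and $S_k\ge(\int|\Delta_k|)^2$ by Pinsker's inequality. If $g_k\le C$, then also $S_k\ge c\|\Delta_k\|^2$. In either case of the lemma,

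$$P(z_kK\Delta_k)\ge S_k-C\rho\sqrt{S_k}\ge S_k/2-C\rho^2.$$

It follows that $\|z_k-K\Delta_k\|_P^2\le\|z_k\|_P^2-S_k+B_k$, where $B_k=C\rho^2+\|K\Delta_k\|_P^2$. Put

$$X_k^2=\|z_k\|_P^2+\sum_{j<k}S_j+\sum_{k\le j<m}B_j .$$

The triangle inequality gives $X_{k+1}\le X_k+\|w_k\|_P$. Thus $X_m\le X_0+2\sqrt m\rho$, which proves the claim. □

**Lemma 3.** *Let $g_0\in\mathcal F(R)$, and let $g_{k+1}=g_kD_k$ be the unpenalized population EM iteration. There is $M=M(f,R)$ such that $\|\delta_k\|_{H^s}\le M$ for all $k$. Also $\|\delta_k\|_{\mathcal H}\le C\bar N(k)\alpha(k)$ for $k\ge1$.*

*Proof.* By (a-2),

$$V_k-V_{k+1}=\int g_*\log D_k\ge-P\log Kg_k\ge P(1-\sqrt{Kg_k})^2. \tag{a-8}$$

Hence $V_k\le C$ and $\int|\eta_k|\le C$. Let $I\subset[0,1]$ be an interval of length $L(y)^{-1/2}$ containing a maximum point of $\kappa_y$. Since $\max\kappa_y\ge1$, we have $\kappa_y\ge e^{-\sqrt L}$ on $I$. Jensen's inequality gives $\int_Ig_k\ge|I|e^{-C/|I|}$. Therefore

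$$e^{-C\sqrt L}\le Kg_k\le CL .$$

So $Kg_k$ and $1/Kg_k$ have moments of every order bounded uniformly in $k$, and under (A1) they are bounded functions.

It follows that $D_k\le C$ and $D_k(x)\ge1/P[\kappa_Y(x)Kg_k]\ge c$. Hölder's inequality gives

$$\|r_k\|_\flat\le C\chi_k,\qquad\|q_k\|_P\le C,\qquad\|K\Delta_k\|_P^2\le C\chi_k,\qquad\|D_k-1\|_\infty^2\le CP(1-\sqrt{Kg_k})^2.$$

Consequently, by (a-8),

$$\chi_k^2=\int g_*(D_k-1)\le\int g_*\log D_k+C\|D_k-1\|_\infty^2\le C(V_k-V_{k+1}). \tag{a-9}$$

Write $\log D_k=K^*r_k+e_k$. By (a-5) and Lemma 1(ii), $\|e_k\|_{\mathcal H}\le C\chi_k^2$. Apply Lemma 2 with $v_k=K^*q_k+e_k$ and $p_k=0$. By Lemma 1(i) and (a-9), we may take $\rho=C\alpha(m)$. Since $V_k$ decreases,

$$V_m\le C\alpha(m)^2+Cm^{-1}\sum_{k<m}\chi_k\le C\alpha(m)^2+Cm^{-1/2}\le C\alpha(m)^2 .$$

Fix $m$ and put $B=1+\max_{k\le m}\|\delta_k\|_\infty$. By (a-2), $\|\delta_k\|\le C\alpha(k)\sqrt B$ for $1\le k\le m$. For $1\le j<j'\le\min(2j,m)$, write $\delta_{j'}-\delta_j=K^*w+e$, where $w$ and $e$ are the sums of $r_k$ and $e_k$ over $j\le k<j'$. By (a-9),

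$$\|w\|_\flat\le C\sqrt j\,\alpha(j),\qquad\|e\|_{\mathcal H}\le C\alpha(j)^2.$$

Lemma 1(ii) with $t=j$ gives $\|\delta_{j'}-\delta_j\|_{\mathcal H}\le CN(j)\alpha(j)\sqrt B$. Since $\|\delta_1\|_{\mathcal H}\le C$, summation over dyadic blocks gives $\|\delta_k\|_{\mathcal H}\le C\bar N(k)\alpha(k)\sqrt B$.

By (a-4) and (a-6), $\|\delta_k\|_{H^s}\le C\sqrt B$ for $k\le m$. Thus $B\le C\sqrt B$, and $B$ is bounded independently of $m$. □

Let $\mathcal G$ be the convex set of densities with $\|g\|_{H^s}\le M_1$ and $g\ge1/M_1$. Choose $M_1=M_1(f,R)$ so large that $\mathcal G$ contains every density with $\|\delta\|_{H^s}\le M+1$, and every density with $g\ge g_*/2$ and $\|\Delta\|_{H^s}\le1$.

**Lemma 4.** *For $n\ge n_0$, the following hold with probability at least $1-\epsilon$. First, $P_nL^2\le C$, and $P_n\sqrt{\kappa_Y(x)}\le1-c$ for $x=0,1$. Second, for all $\lambda\in[\lambda_n,1]$, $\theta\ge1$, $g\in\mathcal G$ and $u\in L^2$,*

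$$|\langle\xi_g,u\rangle|\le C\theta^{1/7}\sqrt\lambda\,\big\{\|Ku\|_P+(\theta t_\lambda)^{-1/2}\|u\|\big\}. \tag{a-10}$$

*In particular, $\|\xi_g\|\le C\sqrt\lambda$ and $|\langle\xi_g,u\rangle|\le C\sqrt\lambda\|u\|_\lambda$.*

*Proof.* The identity function equals $K^*w$ with $\|w\|_P\le C$. For $x=0,1$, the number $P[w(\kappa_Y(x)-1)]$ is the difference between $x$ and the mean of $g_*$, so it is bounded away from zero. Thus $P(\kappa_Y(x)-1)^2\ge c$. By the Cauchy–Schwarz inequality and (a-1), $P(\sqrt{\kappa_Y(x)}-1)^2\ge c$. The first claims now follow from Chebyshev's inequality.

Let $\mu_i$ be the eigenvalues of the trace class operator $K^*K=P(\kappa_Y\otimes\kappa_Y)$. A function $v$ in the span of the eigenfunctions with $\mu_i\ge1/t$ equals $K^*w$ with $\|w\|_P\le\sqrt t\|v\|$. Hence $\|v\|_{\mathcal H}\le CN(t)\|v\|$ by Lemma 1(ii).

If this span has dimension greater than $2j$, it contains a nonzero $v$ orthogonal to all functions that are linear on each of $j$ equal cells. Such a function satisfies $\|v\|\le Cj^{-2}\|v\|_{\mathcal H}$. The dimension is therefore at most $CN(t)^{1/2}$, and

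$$d(t):=\sum_i\frac{\mu_i}{\mu_i+1/t}\le C\sum_{j\ge0}2^{-j}N(2^jt)^{1/2}\le CN(t)^{1/2}.$$

Let $\mathcal U=\{u:\|Ku\|_P^2+\|u\|^2/t\le1\}$ and $F(y)=\|(K^*K+1/t)^{-1/2}\kappa_y\|$. Then $|Ku|\le F$ for $u\in\mathcal U$, and $PF^2=d(t)$. Let $W_t$ be the supremum of $|\langle\xi_g,u\rangle|$ over $\mathcal G\times\mathcal U$. With independent standard normal variables $Z_i,Z_i'$, symmetrization gives

$$\mathbb EW_t\le\frac Cn\,\mathbb E\sup_{g,u}\sum_iZ_i\frac{Ku(Y_i)}{Kg(Y_i)}.$$

For two pairs in $\mathcal G\times\mathcal U$,

$$\Big|\frac{Ku}{Kg}-\frac{K\tilde u}{K\tilde g}\Big|\le C|K(u-\tilde u)|+CF|K(g-\tilde g)|.$$

The Sudakov–Fernique inequality says that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum (Ledoux and Talagrand, 1991, Chapter 3). Applied conditionally on the data, it gives

$$\mathbb EW_t\le\frac Cn\mathbb E\sup_u\sum_iZ_iKu(Y_i)+\frac Cn\mathbb E\sup_g\sum_iZ_i'F(Y_i)Kg(Y_i)\le C\sqrt{d(t)/n}.$$

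For the last step, each supremum is bounded by a multiple of a Hilbert norm of a sum of independent centered vectors. In the second sum we use that $g\mapsto Kg(y)$ has norm at most $C$ on $H^s$.

Put $t=t_{\lambda_n}$. By (3.1), $N(t)^{1/2}/n\le C\lambda_n$, so $\mathbb EW_{2^jt}\le C2^{j/8}\sqrt{\lambda_n}$. Markov's inequality for $\sum_j2^{-j/7}W_{2^jt}$ proves (a-10) at $\lambda=\lambda_n$. Its right side increases with $\lambda$. The last assertions follow by taking $\theta=1$ and using Lemma 1(iii). □

For the rest of the proof of Theorem 1 we work on this event, with $\lambda\ge\lambda_n$ sufficiently small.

**Lemma 5.** *Let $g=e^\eta$ be a density with $\eta\in\mathcal H$, and put $S=1+\|\eta\|_{\mathcal H}$. Then either $E\ge c$ or*

$$E\ge c\lambda S^2+cS^{-2}\|K\Delta\|_P^2-C\lambda. \tag{a-11}$$

*In particular, $E\ge-C\lambda$. If $g\in\mathcal G$, then also $E\le C(\chi^2+\lambda J(\eta)+\lambda)$.*

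*Proof.* Suppose that $\eta'\ge A$ everywhere. Then $A\int(1-x)g\le\int(1-x)g'\le1$, so $Kg(y)\le\kappa_y(1)+CL^2/A$. The inequality $-\log z\ge2-2\sqrt z$ and Lemma 4 give $E\ge c$ when $A$ is a large constant. The case $\eta'\le-A$ is symmetric.

Otherwise $|\eta'|\le A$ somewhere. Since $\eta$ also vanishes somewhere, $S^2\le C(1+J(\eta))$. From $\|\eta'\|_\infty\le CS$ and $\int g=1$ we obtain $\|g\|_\infty\le CS$ and $\|g\|\le CS^{1/2}$. The formula $g''=g\{\eta''+(\eta')^2\}$ and (a-4) then give

$$\|\Delta\|_{\mathcal H}\le CS^{5/2},\qquad\|\Delta\|_{H^s}\le CS^{1.05}.$$

With $\sigma=cS^{-1.05}$, the densities $g_*+\tau\Delta$, $0\le\tau\le\sigma$, belong to $\mathcal G$. Also

$$(P_n-P)\log(1+\sigma K\Delta)=\int_0^\sigma\langle\xi_{g_*+\tau\Delta},\Delta\rangle\,d\tau. \tag{a-12}$$

Concavity of the logarithm, (a-10) with $\theta=S^2$, and Lemma 1(iii) give

$$\begin{aligned}P_n\log Kg&\le\sigma^{-1}P_n\log(1+\sigma K\Delta)\\&\le-c\sigma\|K\Delta\|_P^2+CS^{2/7}\sqrt\lambda\,(\|K\Delta\|_P+\sqrt\lambda S^{3/2})\\&\le-\tfrac c2\sigma\|K\Delta\|_P^2+C\lambda S^{1.8}.\end{aligned}$$

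This proves (a-11). If $g\in\mathcal G$, use (a-12) with $\sigma=1$, Lemma 4, and the bound $\|\Delta\|_{\mathcal H}\le C(1+J(\eta)^{1/2})$ from (a-5). □

From now on $g_k$ denotes the FEM iterates, and $b_k=\log\psi_k-\eta_{k+1}$.

**Lemma 6.** *If $g_k\in\mathcal G$, then $\psi_k$ and $g_{k+1}$ lie between $c$ and $C$, and*

$$V_{k+1}\le V_k-c\chi_k^2+C\lambda+C\sqrt{\lambda/t_\lambda}\,\|\Delta_k\|+\int g_*b_k. \tag{a-13}$$

*If also $\|\eta_k\|_{H^1}\le A$, then $\|\eta_{k+1}\|_{H^1}\le C_A$ and $\|b_k\|\le C_A\lambda^{1/4}$.*

*Proof.* By (a-1) and Lemma 4, $D_k$ and $\xi_k$ are bounded in $H^1$. Since $\|\xi_k\|\le C\sqrt\lambda$, interpolation gives $\|\xi_k\|_\infty=o(1)$. Also $D_k\ge c$. Thus $\varphi=\log\psi_k$ is bounded in $H^\gamma$, where $\gamma=s$, or $\gamma=1$ under the additional hypothesis.

Smoothing at width $\lambda^{1/4}$ gives $\tilde\varphi$ with $\|\tilde\varphi\|_{H^\gamma}\le C$ and $\|\varphi-\tilde\varphi\|^2+\lambda J(\tilde\varphi)\le C\lambda^{\gamma/2}$. The function $\eta_{k+1}$ minimizes

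$$\int\psi_k\{e^{\eta-\varphi}-1-(\eta-\varphi)\}+\lambda J(\eta).$$

Comparison with $\tilde\varphi$ shows that $u=\eta_{k+1}-\tilde\varphi$ satisfies

$$\|u\|^2+\lambda J(u)\le C\lambda^{\gamma/2}(1+\|u\|_\infty).$$

By interpolation, the left side is at least $c\lambda^{\gamma/2}\|u\|_{H^\gamma}^2$. Hence $\|u\|_{H^\gamma}\le C$ and $\|b_k\|\le C\lambda^{\gamma/4}$.

For (a-13), note that $V_{k+1}=V_k-\int g_*\log(D_k+\xi_k)+\int g_*b_k$. Taylor's formula and (a-2) give

$$\int g_*\log(D_k+\xi_k)\ge c\chi_k^2+\langle\xi_k,g_*\rangle-C\|\xi_k\|(\chi_k+\|\xi_k\|).$$

Since $\langle\xi_k,g_k\rangle=0$, the middle term equals $-\langle\xi_k,\Delta_k\rangle$. Apply (a-10) with $\theta=1$ and Young's inequality. □

The next lemma controls the first stage of the algorithm.

**Lemma 7.** *There is a constant $c_0\in(0,1]$ such that, if $T$ is the largest integer with $\lambda T\bar N(T)^2\le c_0$, then $V_T\le C\alpha(T)^2$ and $E_T\le C\alpha(T)^2/T$.*

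*Proof.* Note that $T\le t_\lambda\le1/\lambda$. Suppose that $1\le\tau\le T$ and

$$\|\delta_k\|_{H^s}\le M+1\quad\text{for all }k<\tau. \tag{a-14}$$

By Lemma 6, $c\le g_k\le C$ for $k\le\tau$. In Steps 1–3, $k<\tau$ and $1\le m\le\tau$, and the constants depend on neither $\tau$ nor $c_0$.

*Step 1: The accumulated effect of the penalty.* Apply the Riesz theorem on the subspace $\{(Ku,t_\lambda^{-1/2}u)\}$ of $L^2(P)\oplus L^2$. By (a-10),

$$\xi_k=K^*\zeta_k+\xi_k^\circ,\qquad\|\zeta_k\|_P\le C\sqrt\lambda,\qquad\|\xi_k^\circ\|\le C\sqrt{\lambda/t_\lambda}.$$

Put $a_k=K^*(r_k+\zeta_k)$. Lemma 1(ii) gives $c\le1+a_k\le C$ and $\|a_k\|_{\mathcal H}\le C(\chi_k+\sqrt\lambda)$. Define

$$\ell_k=\log(1+a_k),\qquad p_k=\eta_{k+1}-\eta_k-\ell_k,\qquad\Lambda_m=1+\sum_{k<m}\|\ell_k\|_{\mathcal H}.$$

Then $b_k+p_k=\log(1+a_k+\xi_k^\circ)-\ell_k$ has $L^2$ norm at most $C\sqrt{\lambda/t_\lambda}$.

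Take $v=p_k$ in (2.1). The difference $\psi_k-g_{k+1}$ equals $b_k$ times a function between $c$ and $C$. So the left side is at most $-c\|p_k\|^2+C\lambda/t_\lambda$. The right side is at least $\lambda\{J(\eta_{k+1})-J(\eta_k+\ell_k)\}$. Hence

$$J(\eta_{k+1})+\frac c\lambda\|p_k\|^2\le J(\eta_k+\ell_k)+\frac C{t_\lambda}.$$

With the same constants, put $X_k^2=J(\eta_k)+c\lambda^{-1}\sum_{j<k}\|p_j\|^2+C(1-k/t_\lambda)$. Then $X_{k+1}\le X_k+\|\ell_k\|_{\mathcal H}$. Summation and the Cauchy–Schwarz inequality give

$$\|\delta_m\|_{\mathcal H}\le C\Lambda_m,\qquad\sum_{k<m}(\|p_k\|+\|b_k\|)\le C\sqrt{\lambda m}\,\Lambda_m. \tag{a-15}$$

*Step 2: Accuracy in terms of roughness.* Put $\rho_m=\alpha(m)+\sqrt{\lambda m}\Lambda_m$. Since $\int g_{k+1}b_k\le0$, we have $\int g_*b_k\le\|\Delta_{k+1}\|\|b_k\|$. Summing (a-13) gives, for $0\le j\le i\le m$,

$$V_i+c\sum_{j\le k<i}\chi_k^2\le V_j+C\lambda m+C\rho_m\max_{j\le k\le m}\sqrt{V_k}.$$

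Maximizing over $i$ and using Young's inequality gives the first bound below. Using $V_k\le C$ gives the second:

$$V_m+\sum_{j\le k<m}\chi_k^2\le C(V_j+\rho_m^2),\qquad\sum_{k<m}\chi_k^2\le C(1+\rho_m). \tag{a-16}$$

The recursion of Lemma 2 holds with $v_k=K^*q_k+K^*\zeta_k+(\ell_k-a_k)$. By Lemma 1(i) and (a-5),

$$[v_k]_m\le C\alpha(m)(\chi_k^2+\lambda)+Cm^{-2}+C\sqrt{\lambda/m}.$$

By (a-15) and (a-16), Lemma 2 applies with $\rho=C\rho_m$. It yields

$$\min_{j<m}V_j\le C\rho_m^2+C(1+\rho_m)/m\le C\rho_m^2.$$

Thus $V_m\le C\rho_m^2$, by (a-16).

Now use (a-16) with $j=\lfloor m/2\rfloor$. It shows that $\chi_k^2\le C\rho_m^2/m$ for some $k<m$. Since $E_m\le E_k$, Lemma 5 and (a-15) bound $E_m$. Altogether,

$$V_m\le C\rho_m^2,\qquad E_m\le C\rho_m^2/m. \tag{a-17}$$

*Step 3: Roughness in terms of accuracy.* Let $1\le j<j'\le\min(2j,\tau)$. By (a-5) and Lemma 1(ii),

$$\|\ell_k\|_{\mathcal H}\le CN(j)\big\{\|\eta_{k+1}-\eta_k\|+\|p_k\|+j^{-1/2}(\chi_k+\sqrt\lambda)\big\}.$$

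Sum over $j\le k<j'$. By (a-3), (a-17) and $E_{j'}\ge-C\lambda$,

$$\sum\|\eta_{k+1}-\eta_k\|\le C\{j(E_j-E_{j'})\}^{1/2}\le C\rho_j .$$

The other terms in the braces sum to at most $C\rho_{j'}$, by (a-15)–(a-17). Thus $\Lambda_{j'}-\Lambda_j\le CN(j)\rho_{j'}$. Since $\Lambda_1\le C$, dyadic summation and (a-6) give

$$\Lambda_m\le C\bar N(m)\alpha(m)+CN(m)\sqrt{\lambda m}\,\Lambda_m .$$

The last coefficient of $\Lambda_m$ is at most $C\sqrt{c_0}$. Choose $c_0$ so that it is at most $1/2$. Then $\Lambda_m\le C\bar N(m)\alpha(m)$, and (a-4) gives

$$\rho_m\le C\alpha(m),\qquad\|\delta_m\|_{H^s}\le C\alpha(m)\bar N(m)^{s/2}. \tag{a-18}$$

*Step 4: Closing the induction.* By (a-6) and (a-18), there is a constant $k_0$ such that (a-14) implies $\|\delta_\tau\|_{H^s}\le1$ whenever $\tau\ge k_0$.

For $k\le k_0$, compare $\eta_k$ with the log-densities $\bar\eta_k$ of Lemma 3, started at the same point. We claim that $\|\eta_k\|_{H^1}\le C$ and $\|\eta_k-\bar\eta_k\|=o(1)$. If this holds at $k$, interpolation gives $\|\eta_k-\bar\eta_k\|_{H^s}=o(1)$, so $\|\delta_k\|_{H^s}\le M+1$. Lemma 6 then bounds $\|\eta_{k+1}\|_{H^1}$, and

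$$\|\eta_{k+1}-\bar\eta_{k+1}\|\le C\|\eta_k-\bar\eta_k\|+C\|\xi_k\|+\|b_k\|=o(1).$$

This proves the claim. Hence (a-14) holds with $\tau=T$, and (a-17) and (a-18) prove the lemma. □

### Proof of Theorem 1

*Proof.* *Step 1: The iterates reach a level of order $\lambda$.* Write $\alpha=\alpha(T)$ and $\bar N=\bar N(T)$. As $\lambda\to0$ we have $T\to\infty$, and the maximality of $T$ gives $1/T\le C\lambda\bar N^2$. For $k\ge T$, Lemma 7 gives $E_k\le C\alpha^2/T=o(1)$. Lemma 5 then yields

$$\|\delta_k\|_{\mathcal H}\le C\alpha\bar N\qquad(k\ge T). \tag{a-19}$$

Put $U_k=V_k+\lambda J(\delta_k)$ and $Q_k=\chi_k^2+\lambda J(\delta_k)$. Then $U_T\le C\alpha^2$.

Suppose that $k\ge T$ and $U_k\le U_T$. By (a-2), (a-4) and (a-19),

$$\|\delta_k\|_{H^s}\le C\alpha\bar N^{s/2}(1+\|\delta_k\|_\infty)^{1/2}.$$

So $\|\delta_k\|_{H^s}=o(1)$ and $g_k\in\mathcal G$. Lemma 6 and (a-3) give $\|\eta_{k+1}-\eta_k\|^2\le C(E_T+C\lambda)\le C\alpha^2$. Thus $\|\delta_{k+1}\|\le C\alpha$, and (a-19) gives $\|\delta_{k+1}\|_\infty=o(1)$.

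Now use $\log z\le z-1$, equation (2.1) with $v=e^{-\delta_{k+1}}$, and (a-5):

$$\begin{aligned}\int g_*b_k&\le\int(\psi_k-g_{k+1})e^{-\delta_{k+1}}\\&=2\lambda\int(\eta_*+\delta_{k+1})''(e^{-\delta_{k+1}})''\le-\lambda J(\delta_{k+1})+C\lambda .\end{aligned}$$

Lemma 1(iii) gives $\|\Delta_k\|^2\le Ct_\lambda(Q_k+\lambda)$. Inserting both bounds in (a-13), we obtain

$$U_{k+1}\le U_k-cQ_k+C\lambda,\qquad cQ_k\le U_k\le Ct_\lambda(Q_k+\lambda).$$

Hence, for a large constant $C_1$, either $Q_k\le C_1\lambda$ or $U_{k+1}\le(1-c/t_\lambda)U_k$. In the second case the argument can be repeated. The first case must therefore occur at some $k_1\le Ct_\lambda\log(1/\lambda)$. By Lemma 5 and monotonicity, there is a constant $A\ge R^2$ such that

$$E_k\le A\lambda\qquad\text{for all }k\ge k_1. \tag{a-20}$$

*Step 2: Existence and uniqueness.* The set $\mathcal S=\{g:E\le A\lambda\}$ contains $g_*$. By Lemma 5, its members satisfy $\|\eta\|_{\mathcal H}\le C$ and $\|K\Delta\|_P^2\le C\lambda$. Weak compactness in $\mathcal H$ and lower semicontinuity give a global minimizer $\hat g$ of $E$, and it has the bounds in (a).

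The set $\mathcal S$ lies in a convex set $\mathcal B$ of densities defined by $\|g\|_{\mathcal H}\le C$ and $g\ge c$. We show that $E$ is strongly convex in $g$ on $\mathcal B$.

Let $\int u=0$ and $\|u\|_{\mathcal H}=1$. For a small constant $\sigma$, the density $\tilde g=g_*+\sigma u$ is in $\mathcal G$, and

$$\langle\xi_{g_*}-\xi_{\tilde g},u\rangle=\sigma(P_n-P)\frac{(Ku)^2}{K\tilde g}.$$

Lemma 4 gives $\|Ku\|_P^2\le CP_n(Ku)^2+C\sqrt\lambda\|u\|_\lambda$. By Young's inequality and homogeneity, every $u\in\mathcal H$ with $\int u=0$ satisfies

$$\|u\|_\lambda^2\le C\{P_n(Ku)^2+\lambda\|u\|_{\mathcal H}^2\}. \tag{a-21}$$

At $g\in\mathcal B$, with $v=u/g$, the second derivative of $E$ in the direction $u$ is

$$P_n\frac{(Ku)^2}{(Kg)^2}+2\lambda J(v)-2\lambda\int\eta''(v^2)'' .$$

The last integral has absolute value at most $C\|v\|_\infty\|v\|_{\mathcal H}\le J(v)/2+C\|v\|^2$. Also $\|v\|_{\mathcal H}\asymp\|u\|_{\mathcal H}$. By (a-21), the second derivative is at least $c\|u\|_\lambda^2-C\lambda\|u\|^2$.

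Lemma 1(iii) gives $\lambda\|u\|^2\le C(j^{-4}+\lambda\Gamma_j^2)\|u\|_\lambda^2$. Fixing a large $j$ and then taking $\lambda$ small, we find that the second derivative is at least $c\|u\|_\lambda^2$. This proves uniqueness, and hence (a).

*Step 3: Geometric convergence.* Let $k\ge k_1$, $u=g_k-\hat g$ and $v=u/g_k$. By (2.1), the derivative of $E$ at $g_k$ in the direction $u$ is

$$-\int(\psi_k-g_k)v+2\lambda\int\eta_k''v''=-\int(g_{k+1}-g_k)v-2\lambda\int(\eta_{k+1}-\eta_k)''v''.$$

Both $g_k$ and $g_{k+1}$ lie in $\mathcal B$. By (a-3) and Lemma 1(iii), this derivative is at most $C\{t_\lambda(E_k-E_{k+1})\}^{1/2}\|u\|_\lambda$. Writing $\hat E=\min E$, strong convexity gives

$$E_k-\hat E\le C\{t_\lambda(E_k-E_{k+1})\}^{1/2}\|u\|_\lambda-c\|u\|_\lambda^2\le Ct_\lambda(E_k-E_{k+1}).$$

Thus $E_k-\hat E$ contracts by a factor $1-c/t_\lambda$ at each step. By (a-20) and Lemma 5, $E_{k_1}-\hat E\le C\lambda$. Strong convexity also gives $E_k-\hat E\ge c\lambda\|u\|_{\mathcal H}^2$. Therefore

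$$\|g_k-\hat g\|_{\mathcal H}\le Ce^{-c(k-k_1)/t_\lambda},$$

which implies (3.2) after enlarging $C$. □

### Proof of Theorem 2

*Proof.* Theorem 1(a) and Lemma 1(iii) give $\|\hat g_\lambda-g_*\|\le C(j^{-2}+\Gamma_j\sqrt\lambda)$. Choose $j$ to be the integer part of a small multiple of $\varepsilon_n^{-1/2}$. This gives the upper bound for $\hat g_\lambda$, and (3.2) transfers it to $g_k$.

For the lower bounds, define $K$ and $P$ with $g_*=1$. If $\int u=0$ and $\|u\|_{\mathcal H}$ is small, then $1+u\in\mathcal F(R)$. The Kullback–Leibler divergence of its mixture from $P$ is at most $\|Ku\|_P^2$.

Under (A1), let $\varphi$ be the $\lceil\beta\rceil$th derivative of a nonzero smooth function supported in $(0,1)$. For signs $\sigma_i$ and a small $c_1>0$, put

$$u(x)=c_1j^{-2}\sum_{i=0}^{j-1}\sigma_i\varphi(jx-i).$$

Then $\|u\|_{\mathcal H}\le Cc_1$. Integration by parts and interpolation give $|\langle u,v\rangle|\le Cc_1j^{-2-\beta}\|v\|_{H^\beta}$, so $\|Ku\|_P\le Cc_1j^{-2-\beta}$.

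The Varshamov–Gilbert lemma supplies $e^{cj}$ sign vectors whose densities are at least $cc_1j^{-2}$ apart in $L^2$. For $j\asymp n^{1/(2\beta+5)}$, the divergences of the samples are at most $Cc_1^2j$. Fano's lemma gives the claim (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

In the other cases, counting dimensions gives a function $u$ in the span of $\{\cos(i\pi x):0\le i\le j+1\}$ that is orthogonal to all polynomials of degree at most $j$. Scale it so that $\|u\|=c_1j^{-2}$. Then $\|u\|_{\mathcal H}\le Cc_1$. Moreover, $\|Ku\|_P$ is at most $\|u\|$ times the uniform error of any polynomial approximation of degree $j$ to the $L^2(P)$-valued map $x\mapsto\kappa_Y(x)$.

By (a-7), this error can be made at most $Ce^{-cj}$. For the normal and Poisson families the map is entire. Using $h(y|1)\ge c\min_xf(y|x)$, direct integration or summation gives $\|\kappa_Y(z)\|_P\le e^{C(1+|z|^2)}$. Cauchy's estimate then improves the error to $Ce^{-cj\log j}$.

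In each case some $j\asymp\varepsilon_n^{-1/2}$ makes $n\|Ku\|_P^2\le1$. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. □

### Proof of Theorem 3

*Proof.* Proposition 1(b) gives (A2). The functions $\kappa_y$ are bounded in $C^2$ and bounded away from zero, uniformly in $y$. Put

$$m_p(y)=(1-p)\kappa_y(0)+p\kappa_y(1),\qquad A=\tfrac12P\frac{\kappa_Y'(1)}{m_{1/2}}=-\tfrac12P\frac{\kappa_Y'(0)}{m_{1/2}},$$

where the last equality holds by symmetry.

*Step 1: $A>0$ for small $a$.* Let $\omega=5\pi/2$, $c_0=\cos(\omega/2)$ and $c_1=2\sin(\omega/2)/\omega$. Since $c_1>c_0$, the function $F(z)=(2+c_1z)/(2+c_0z)$ is strictly increasing on $[-1,1]$. Uniformly in $y$,

$$1/m_{1/2}(y)=F\big(\cos\omega(y-\tfrac12)\big)+O(a).$$

As $a\to0$, integrals of continuous periodic functions against the normalized weight $1/\cosh(ay)$ converge to their period averages. Hence

$$2A=-\int\frac{\phi'(y-1)}{m_{1/2}(y)}\,dy\ \longrightarrow\ -\frac{\omega\sin(\omega/2)}{4\pi}\int_0^{2\pi}F(\cos\theta)\cos\theta\,d\theta .$$

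The limit is positive, because $F$ increases and $\sin(\omega/2)<0$. Fix such an $a$.

*Step 2: A reduced problem.* Put $\gamma=(A/4)^{1/3}$ and $\varphi_0=-\gamma x(1-x)$. Let $\mathcal C$ be the set of $\varphi\in\mathcal H$ with $\varphi(0)=\varphi(1)=0$ and $J(\varphi-\varphi_0)\le\gamma^2/16$. On $\mathcal C$ the derivatives $\varphi'$ are equicontinuous, and

$$|\varphi'-\varphi_0'|\le\gamma/4,\qquad\varphi(x)\le-\tfrac\gamma4\min(x,1-x).$$

Define

$$I(\varphi)=\frac A{|\varphi'(0)|}+\frac A{\varphi'(1)}+J(\varphi).$$

Its derivative at $\varphi_0$ in the direction $v$ is $(4\gamma-A/\gamma^2)\{v'(1)-v'(0)\}=0$. The first two terms are convex on $\mathcal C$, so

$$I(\varphi)\ge I(\varphi_0)+J(\varphi-\varphi_0). \tag{a-22}$$

*Step 3: Expansion of the objective.* Put $B=\lambda^{-1/3}$. Every log-density in $\mathcal H$ can be written uniquely as $\eta=\text{const}+\mu x+B\varphi$ with $\varphi(0)=\varphi(1)=0$. The mass $p=\int_{1/2}^1g$ increases strictly from $0$ to $1$ with $\mu$. We may therefore use $(p,\varphi)$ as coordinates.

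Consider the set $\mathcal D=[1/4,3/4]\times\mathcal C$. For bounded $\mu$, Laplace's method gives $p/(1-p)=e^\mu|\varphi'(0)|/\varphi'(1)+o(1)$, uniformly on $\mathcal C$. By monotonicity, $\mu$ is bounded on $\mathcal D$.

Laplace's method also shows that, conditionally on $[0,1/2]$, the density $g$ has mean $(1+o(1))/(B|\varphi'(0)|)$ and second moment $O(B^{-2})$. The corresponding statement holds at $1$. Expand $\kappa_y$ at the two endpoints and use $\lambda B^2=1/B$. Uniformly on $\mathcal D$,

$$E=-P_n\log m_p+\frac1B\Big\{\frac{A_0(p)}{|\varphi'(0)|}+\frac{A_1(p)}{\varphi'(1)}+J(\varphi)+o(1)\Big\}, \tag{a-23}$$

where $A_0(p)=-(1-p)P_n[\kappa_Y'(0)/m_p]$ and $A_1(p)=pP_n[\kappa_Y'(1)/m_p]$.

By weak compactness, $E$ has a minimizer $(\tilde p,\tilde\varphi)$ on $\mathcal D$. The function $P\log m_p$ is strictly concave and symmetric about $1/2$. The uniform law of large numbers and (a-23) give $\tilde p\to1/2$ in probability. Consequently $A_0(\tilde p)$ and $A_1(\tilde p)$ converge to $A$ in probability.

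Comparison with $(\tilde p,\varphi_0)$ gives $I(\tilde\varphi)\le I(\varphi_0)+o_P(1)$. By (a-22), $J(\tilde\varphi-\varphi_0)=o_P(1)$. With probability tending to one, the minimizer is therefore interior to $\mathcal D$, and so it is a local maximizer of $l_p$. Its mixing distribution has the stated limit. Finally, its stationarity equation is (2.1) with $\eta_{k+1}=\eta_k$, so it is a fixed point of Algorithm 1. □
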